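# A Sharp Threshold for Implementing Marginal Strategies in Threat Screening Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Large security games are solved over marginal strategies, which need not be realizable by any lottery over valid allocations. We give a local sufficient condition for realizability in adversarial randomized allocation games whose equality constraints partition the allocation matrix. For each upper or lower quota, let $g$ be its slack and $p$ its Chernoff bound, with Chernoff parameter at most $1/\varepsilon$ in absolute value. If at every cell the sum of $p^{1-\varepsilon}/g^2$ is below a constant $c(\varepsilon)$, then a lottery with exactly the given marginals exists and can be found in deterministic polynomial time. Neither the exponent $1$ nor the exponent $2$ can be increased.

Consider threat screening games with teams of at most $\Delta$ resources and capacities at least $B$, where $\Delta/B\to\infty$ and $\ln(\Delta/B)=o(B)$. The fraction of capacity that must be left idle to guarantee realizability is
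$$(1+o(1))\sqrt{2\ln(\Delta/B)/B}.$$
For games with nonnegative payoffs and a team that uses no resource, this is also the smallest relative loss that a polynomial-time algorithm can guarantee, unless P = NP. The rounding theorem behind these results strengthens the recently proved Komlós bound by a Gaussian tail factor.

## 1 Introduction

The defender in a Stackelberg security game has exponentially many pure strategies. A standard remedy is to optimize over marginal strategies with a small linear program. The defender must then find a lottery over valid allocations with those marginals, and such a lottery may not exist.

Sinha et al. (2017) studied this problem in their model of adversarial randomized allocation (ARA), which includes the threat screening games (TSGs) used for airport passengers. They sample from the marginals, repair the violated capacities, and then repair the equalities requiring that everyone be screened. They observed small losses and pointed to the large allocation values in TSGs as a reason. Their TSG guarantee, however, assumes that the repair always succeeds and changes detection probabilities by a bounded factor. This leaves two questions. How much spare capacity makes a marginal strategy exactly implementable? And can any efficient algorithm do better than solving the marginal program with that much capacity held back?

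Our *first contribution* is a local, mean-preserving form of the Chernoff and union bound argument (Theorem 3). It yields an implementability criterion for ARA games with partitioned equalities and overlapping upper and lower quotas (Theorem 4). Local lemma arguments ask that violation probabilities $p$ be locally small. The Komlós theorem asks that the quantities $1/g^2$ be locally small. We show that it suffices for the products $p^{1-\varepsilon}/g^2$ to be locally small, provided the Chernoff parameter is bounded.

Our *second contribution* is a matching construction (Theorem 2). Suppose each resource is used to at most a fraction $\rho\ge\varepsilon$ of its capacity, and put $g=(1-\rho)B$ and $E=B(\rho-1-\ln\rho)$. Every such marginal strategy is implementable if $\Delta\le c\,g^2e^{(1-\varepsilon)E}$. Some are not if $\Delta\ge C(1+g^2)e^{(1+\varepsilon)E}$. The constants depend only on $\varepsilon$.

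Our *third contribution* is NP-hardness of approximation at the same threshold (Theorem 1). When $\Delta/B\to\infty$ and $\ln(\Delta/B)=o(B)$, this determines the optimal loss, including its leading constant, for TSGs with nonnegative payoffs and a resource-free team (Theorem 5).

The results concern large quotas, and the constants in the algorithm are large. We claim no improvement for unit capacities, as in air marshal scheduling. Complete proofs are in the Appendix.

## 2 Related Work

Korzhyk, Conitzer, and Parr (2010) studied non-implementable marginals in security games, and Brown et al. (2016) did so for TSGs. Budish et al. (2013) showed that no slack is needed when the constraints form a bihierarchy. For bundles of $\Delta$ resources, slack $\Delta-1$ suffices (Nguyen, Peivandi, and Vohra 2016). Akbarpour and Nikzad (2020) satisfy additional constraints approximately, with high probability. We require every constraint to hold in every outcome.

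Rounding with alterations (Bansal et al. 2012; Chekuri, Quanrud, and Torres 2020) and partial resampling (Harris and Srinivasan 2019) use slack of order $\sqrt{B\ln\Delta}$ when $B\le\Delta\le e^{B}$. Guo, Fang, and Lu (2026a; 2026b) proved the Komlós conjecture and made it algorithmic. Their theorem gives slack $O(\sqrt\Delta)$, since disjoint equalities can be preserved by pairing variables (see, e.g., Akbas and Sra 2026). To our knowledge these are the best earlier bounds. At $\Delta=B\ln B$ both have order $\sqrt{B\ln B}$, while the correct answer is $(1+o(1))\sqrt{2B\ln\ln B}$. A logarithm of a ratio also appears in the bounds of Spencer (1985) and Lovett and Meka (2015), whose hypotheses count all constraints rather than those at one variable.

Our algorithm builds directly on the spectral method of Guo, Fang, and Lu (2026b), which follows Guillen and Kobzar (2026), and on its exposition by Bansal (2026). From that work we take the Gram matrix that counts dangerous rows, its diagonal reserve, the release of large entries, and the search for a direction of nonpositive curvature. We add a resolvent potential whose weights are powers of moment generating functions, and a preliminary sparsification. Together these retain the full Chernoff exponent. One trace argument follows Bansal and Garg (2017).

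For unit capacities, hardness of set packing is due to Hazan, Safra, and Schwartz (2006), Lee, Svensson, and Thiery (2025), and Hajiaghayi and Mittal (2026). Our reduction uses a capacitated version of the partition systems of Feige (1998).

## 3 Model and Notation

**Allocations.** An allocation $x$ assigns a nonnegative number to each cell of a matrix, and $x[S]$ is its sum over a set $S$ of cells. An ARA game has constraints $n_S\le x[S]\le N_S$ with integer bounds. Allocations that satisfy them are *marginal strategies*, and the integral ones are *pure strategies*. The game is *partitioned* if the sets in its equality constraints partition the cells. This is the class PE0-ARA of Sinha et al., except that we also allow positive lower bounds.

**Implementability.** A marginal strategy is *implementable* if it is the mean of a lottery over pure strategies. Our algorithms are deterministic and output the lottery as an explicit list.

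**Quotas.** A *quota* $Q$ is a positive upper or lower bound $N_Q$ of a constraint $S$ that is not an equality. Given a marginal strategy $x$, its load is $\mu_Q=x[S]$ and its slack is $g_Q=|N_Q-\mu_Q|$. For a fixed $\varepsilon\in(0,1)$, its *Chernoff exponent* is
$$E_Q=\max_{|\kappa|\le1/\varepsilon}\ \{\kappa N_Q-(e^\kappa-1)\mu_Q\}.$$
When $|\ln(N_Q/\mu_Q)|\le1/\varepsilon$, this is the Poisson rate $N_Q\ln(N_Q/\mu_Q)-N_Q+\mu_Q$.

**Utility.** The game is zero-sum. The defender's utility $U(x)$ is an average, over adversary types, of a minimum of affine functions of $x$. It is therefore concave. The *marginal LP* maximizes $U$ over marginal strategies, and its value bounds the value of the game from above.

### 3.1 TSG

In a TSG, $x_{ij}$ counts the passengers of category $j$ screened by team $i$. Each category has a fixed number of passengers, so the game is partitioned. A team uses a set of resources, and each resource has a capacity. The adversary is caught with probability equal to the average effectiveness of the teams screening his category.

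A *$(\Delta,B)$-TSG* has at most $\Delta$ resources in each team and all capacities at least $B$. A marginal strategy is *$\rho$-light* if it uses at most a fraction $\rho$ of each capacity. A *default team* uses no resource. We assume one only where stated. Throughout,
$$I(\rho)=\rho-1-\ln\rho,\qquad g=(1-\rho)B,\qquad E=B\,I(\rho).$$
Note that $(1-\rho)^2/2\le I(\rho)\le(1-\rho)^2/(2\rho)$.

## 4 Computation Complexity

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $C$ with the following property. Fix $B\ge1$, $\rho\in[\varepsilon,1)$ and $\Delta\ge CBe^{(1+\varepsilon)E}$. It is NP-hard to distinguish $(\Delta,B)$-TSGs whose value equals the marginal LP value from those whose value is less than $\rho$ times it. This holds with one category, a default team, nonnegative payoffs, and all capacities in $\{B,B+1\}$.*

*Proof sketch.* We reduce from Label Cover. Teams that agree on a label put load exactly $B$ on certain random resources. Teams that disagree overload each such resource with at least roughly the Poisson probability $e^{-E}$. There are only $e^{O(B)}$ local configurations, so about $Be^{E}$ resources exclude all those that disagree and have density at least $\rho$. ∎

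The same instances, padded when $g$ is small, give an unconditional obstruction.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $C$ such that, for all $B\ge1$, $\rho\in[\varepsilon,1)$ and $\Delta\ge C(1+g^2)e^{(1+\varepsilon)E}$, some $(\Delta,B)$-TSG has a $\rho$-light marginal strategy that is not implementable.*

## 5 Approximation Approach

We begin with an abstract rounding problem. A set $\Omega$ of $n$ *options* is partitioned into *blocks*. A vector $x\ge0$ sums to $1$ on each block. A *selection* $y\in\{0,1\}^\Omega$ contains one option from each block. For $a\in\mathbb R^\Omega$, put
$$\Lambda_x(a)=\sum_{\text{blocks }G}\ \ln\sum_{j\in G}x_je^{a_j}.$$
This is $\ln\mathbb E\,e^{a\cdot y}$ when the blocks choose independently according to $x$.

The union bound gives a selection with $a_i\cdot y\le\Lambda_x(a_i)+T_i$ for all $i$ whenever $\sum_ie^{-T_i}<1$. The next theorem reaches almost the same conclusion from a sum weighted by squared coefficients. It also preserves the mean.

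**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is $C$ with the following property. Let $a_i\in[-1/\varepsilon,1/\varepsilon]^\Omega$ and $T_i\ge0$ satisfy*
$$\sum_i a_{ij}^2\,e^{-T_i}\le1\qquad\text{for every }j\in\Omega,\tag{1}$$
*and put $V_i=\sum_jx_ja_{ij}^2$. In polynomial time one can find a lottery over selections with mean $x$, all of whose outcomes satisfy*
$$a_i\cdot y\le\Lambda_x(a_i)+(1+\varepsilon)T_i+\varepsilon V_i+C\qquad\text{for every }i.$$
*They also satisfy $a_i\cdot y\le a_i\cdot x+C$ whenever $T_i=0$.*

*Proof sketch.* The basic procedure is a walk with symmetric steps. Each row $a_i$ has a weight proportional to $\exp(\Lambda_x(a_i)/(1+\eta))$, for a small $\eta$. The weights define a matrix $W$, and the walk keeps $\mathbf 1^\top(\mathrm{Id}-W)^{-1}\mathbf 1$ bounded. This forces the number of nearly violated rows to be small compared with the number of unrounded options, so those rows can be protected. The walk alone can lose a constant factor on $T_i$ when $x$ has many tiny entries. Algorithm 1 avoids this by running it twice. ∎

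**Algorithm 1** ($K$ is a constant depending on $\varepsilon$).

1. Make $K$ copies of each block and round all copies by the walk.
2. Average the copies to obtain $x'$, whose positive entries are at least $1/K$.
3. Round $x'$ by the walk.

Our main result on games follows.

**Theorem 4.** *For every $\varepsilon\in(0,1)$ there is $c>0$ with the following property. Let $x$ be a marginal strategy of a partitioned ARA game in which every quota has positive slack. If*
$$\sum_{Q\text{ containing the cell}}\frac{e^{-(1-\varepsilon)E_Q}}{g_Q^2}\le c\qquad\text{for every cell},\tag{2}$$
*then $x$ is implementable, and a lottery can be found in polynomial time.*

By Theorem 2, neither $1-\varepsilon$ can be replaced by $1+\varepsilon$, nor $g_Q^2$ by $g_Q^{2+\varepsilon}$. For the first claim, apply it with $\varepsilon/2$, $\rho=1/2$ and $B\to\infty$. For the second, take $g=\sqrt B\to\infty$.

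### 5.1 TSG

Let $s(\Delta,B)$ be the infimum of $1-\rho$ over those $\rho$ for which all $\rho$-light marginal strategies of all $(\Delta,B)$-TSGs are implementable.

**Theorem 5.**

(a) *For every $\varepsilon\in(0,1)$ there is $c>0$ such that the following holds when $\rho\in[\varepsilon,1)$ and $\Delta\le c\,g^2e^{(1-\varepsilon)E}$. Every $\rho$-light marginal strategy of a $(\Delta,B)$-TSG can be implemented in polynomial time. With a default team and nonnegative payoffs, this gives a mixed strategy worth at least $\rho$ times the marginal LP value.*

(b) *If $\Delta/B\to\infty$ and $\ln(\Delta/B)=o(B)$, then*
$$s(\Delta,B)=(1+o(1))\sqrt{2\ln(\Delta/B)/B}.$$
*Unless P = NP, the same expression is the optimal polynomial-time relative loss for $(\Delta,B)$-TSGs with a default team and nonnegative payoffs.*

### 5.2 Vector balancing

Theorem 3 has a consequence outside security games.

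**Corollary 6.** *For every $\varepsilon\in(0,1)$ there is $c>0$ with the following property. Let $A$ be a real matrix with nonzero rows $A_i$, and let $t_i>0$ satisfy*
$$\sum_i\frac{A_{ij}^2}{t_i^2}\exp\Big(-(1-\varepsilon)\frac{t_i^2}{2\|A_i\|_2^2}\Big)\le c\qquad\text{for every column }j.$$
*Then some sign vector $\chi$ has $|A_i\cdot\chi|\le t_i$ for all $i$.*

Dropping the exponential factor gives the Komlós theorem. For sets of size at most $m$, with each point in at most $\Delta$ sets and $\Delta/m\to\infty$, the corollary gives discrepancy at most $(1+o(1))\sqrt{2m\ln(\Delta/m)}$.

## 6 Conclusion

For utilization bounded away from zero, the team size at which marginal strategies stop being implementable is $(1+g^2)e^{E}$, up to constants and a factor $e^{\pm\varepsilon E}$. In the setting of Theorem 5(b), scaling the marginal LP solution to this threshold is asymptotically optimal among efficient algorithms, unless P = NP. It remains open whether (2) suffices without the cap on the Chernoff parameter. That would bring unit capacities under the same criterion.

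## Appendix

Inputs to algorithms are rational. Auxiliary real numbers are replaced by sufficiently precise rational approximations, which affects only the constants. We write $\|\cdot\|$ for the Euclidean or operator norm and $\ln^+t=\max(0,\ln t)$.

### A.1 The walk

The function $\Lambda_x(a)$ is concave in $x$. Jensen's inequality, the bound $\ln t\le t-1$, and Hoeffding's lemma give
$$a\cdot x\le\Lambda_x(a)\le\min\Big\{\sum_jx_j(e^{a_j}-1),\ \ a\cdot x+\tfrac12\|a\|^2\Big\}.\tag{3}$$

**Lemma 7.** *Fix $\eta\in(0,1]$. Let $|a_{ij}|\le1/\eta$ and $T_i\ge0$ satisfy (1). In polynomial time one can find a lottery over selections with mean $x$ whose outcomes satisfy*
$$a_i\cdot y\le\Lambda_x(a_i)+(1+2\eta)T_i+2\min\{T_i,\ln(1+\|a_i\|^2)\}+O_\eta(1)$$
*for all $i$, and $a_i\cdot y\le a_i\cdot x+O_\eta(1)$ when $T_i=0$.*

*Proof.* Rows with $T_i>2n/\eta$ hold trivially, so discard them. Put
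$$\delta=\eta/24,\qquad J=384/\eta^2,\qquad r_k=2^{-k}J/\eta^2\quad(0\le k\le\bar k),$$
where $\bar k$ is the first index with $r_{\bar k}\le1/n$. Put $\kappa_0=1$ and $\kappa_k=5\cdot2^{k/2}/\eta$ for $k\ge1$. The step size $\tau$ is a sufficiently small inverse polynomial in $n$. Below, $x$ denotes the current point and $x^0$ the initial point. Implicit constants depend on $\eta$.

**Step 1: stages.** An option dies when $x_j\le\tau$, or when it is the only live option left in its block. Dead options do not move during the walk. Let $L$ be the set of live options. The walk runs while $|L|>J$.

Define $v_{ik}\in\mathbb R^L$ to have entry $a_{ij}^2$ if $a_{ij}^2\le r_k/J$, and $0$ otherwise. No entry is omitted from $v_{i0}$. The *stage* of row $i$ is the least $k\le\bar k$ with $\mathbf 1^\top v_{ik}>r_k$, or $\bar k+1$ if there is none. Stages never decrease, and all equal $\bar k+1$ once $|L|\le J$.

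A row is *large* if it is in stage $0$ and $\mathbf 1^\top v_{i0}>e^{T_i}/\delta$. By (1), at most $\delta|L|$ rows are large.

A pair $m=(i,k)$ with $k\le\bar k$ is *waiting* if row $i$ is large or has stage below $k$. It is *active* if the row has stage $k$ and is not large. Otherwise it is *finished*. Put $b_{i0}=\min\{\|a_i\|^2,e^{T_i}/\delta\}$ and $b_{ik}=r_{k-1}$ for $k\ge1$. Every active pair satisfies
$$r_k<\mathbf 1^\top v_m\le b_m,\qquad\|v_m\|^2\le(\mathbf 1^\top v_m)^2/J.\tag{4}$$

**Step 2: the potential.** Give $m=(i,k)$ the budget
$$H_m=T_i+\ln^+\frac{2^{k+2}b_m}{\delta r_k^2}.$$
When $m$ becomes active, record the current point $x^m$ and fix a vector $\alpha_m$. For $k=0$ take $\alpha_m=a_i$. For $k\ge1$ take $\kappa_ka_i$ restricted to the current support of $v_m$. All entries of $\alpha_m$ are $O(1)$. Define
$$\phi_m(x)=\frac1{\delta r_k^2}\exp\Big(\frac{\Lambda_x(\alpha_m)-\Lambda_{x^m}(\alpha_m)}{1+\eta}-H_m\Big),$$
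$$D=\sum_{m\text{ waiting}}\frac{b_me^{-H_m}}{\delta r_k^2}\operatorname{diag}(v_m),\qquad W=D+\sum_{m\text{ active}}\phi_m\,v_mv_m^\top.$$
The coefficient of $\operatorname{diag}(v_{ik})$ is at most $2^{-k-2}e^{-T_i}$. So (1) gives $D\preceq\frac12\mathrm{Id}$, even if all pairs are counted as waiting. When $W\prec\mathrm{Id}$, let
$$\Psi=\mathbf 1^\top(\mathrm{Id}-W)^{-1}\mathbf 1=\max_{u\in\mathbb R^L}\{2\cdot\mathbf 1^\top u-u^\top(\mathrm{Id}-W)u\}.$$

The death of an option replaces $W$ by a principal submatrix. Activation decreases $W$ in the semidefinite order, because $v_mv_m^\top\preceq b_m\operatorname{diag}(v_m)$ by Cauchy–Schwarz. Finishing removes a semidefinite term. By the variational formula, none of these events increases $\Psi$. In particular, initially $W\preceq\frac12\mathrm{Id}$ and $\Psi\le2n$. We will maintain
$$W\prec\mathrm{Id},\qquad\Psi\le2n+1.\tag{5}$$

Under (5),
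$$\sum_{m\text{ active}}\phi_m(\mathbf 1^\top v_m)^2\le\mathbf 1^\top W\mathbf 1\le|L|.\tag{6}$$
Call an active pair *dangerous* if $\delta r_k^2\phi_m\ge1$. By (4) and (6), at most $\delta|L|$ pairs are dangerous.

**Step 3: a good direction.** Let $\mathcal H$ be the space of vectors supported on $L$ that sum to zero on each block. Every block has either no live options or at least two, so $\dim\mathcal H\ge|L|/2$. Primes denote derivatives along $h\in\mathcal H$, with $L$ and all statuses fixed.

We claim that some nonzero $h\in\mathcal H$ has $\Psi''\le0$ and annihilates the following linear forms:

- $x\cdot h$ and $\Psi'$;
- $(\ln\phi_m)'$ for each dangerous $m$;
- for each large row, $\Lambda_x(a_i)'$ if $T_i>0$, and $a_i\cdot h$ if $T_i=0$.

There are at most $2\delta|L|+2$ such forms.

For an active $m$ and a block $G$, put
$$\ell_{mG}(h)=\frac{\sum_{j\in G}h_je^{\alpha_{mj}}}{(1+\eta)\sum_{j\in G}x_je^{\alpha_{mj}}}.$$
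Then $(\ln\phi_m)'=\sum_G\ell_{mG}$ and $(\ln\phi_m)''=-(1+\eta)\sum_G\ell_{mG}^2$.

Let $R$ have rows $\sqrt{\phi_m}\,v_m^\top$ for active $m$, so that $W=D+R^\top R$. Let $u=(\mathrm{Id}-W)^{-1}\mathbf 1$. Define vectors $z_G$ by $(z_G)_m=(Ru)_m\,\ell_{mG}(h)$, and put
$$z=\sum_Gz_G,\qquad P=\sum_G\|z_G\|^2.$$
Then $W'u=R^\top z$ and $u^\top W''u=\|z\|^2-(1+\eta)P$.

Put $M=R(\mathrm{Id}-D)^{-1}R^\top$. We have $0\preceq M\prec\mathrm{Id}$ and $R(\mathrm{Id}-W)^{-1}R^\top=M(\mathrm{Id}-M)^{-1}$. Hence
$$\begin{aligned}\Psi''&=u^\top W''u+2(W'u)^\top(\mathrm{Id}-W)^{-1}W'u\\&=\|z\|^2-(1+\eta)P+2z^\top M(\mathrm{Id}-M)^{-1}z.\end{aligned}\tag{7}$$

By (4) and (6), $\operatorname{tr}M\le2\sum_m\phi_m\|v_m\|^2\le2|L|/J$. So at most $16|L|/(\eta J)=\delta|L|$ eigenvalues of $M$ exceed $\eta/8$. Require $z$ to be orthogonal to their eigenvectors. These are linear conditions on $h$, and they bound the last term of (7) by $(2\eta/7)\|z\|^2$.

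The vector $z_G$ depends linearly on the restriction of $h$ to $G$. In each block choose a basis whose images under this map are orthogonal and have length $0$ or $1$. Coordinates of the first kind affect neither $z$ nor $P$. On the other coordinates, $P$ is the sum of squares, and $\|z\|^2$ is a positive semidefinite form with unit diagonal. By its trace, at most $\dim\mathcal H/(1+\eta/2)$ of its eigenvalues exceed $1+\eta/2$. Thus $\|z\|^2\le(1+\eta/2)P$ on a subspace of dimension at least
$$\frac{\eta}{2+\eta}\dim\mathcal H\ge\frac{\eta|L|}6.$$

Since $|L|>J$, this dimension exceeds $3\delta|L|+2=\eta|L|/8+2$. Some nonzero $h$ in the subspace therefore meets all the linear conditions. As $(1+2\eta/7)(1+\eta/2)\le1+\eta$, equation (7) gives $\Psi''\le0$. This proves the claim.

**Step 4: finite steps.** The matrix $(\mathrm{Id}-W)^{-1}=\sum_tW^t$ has nonnegative entries. Its norm is therefore at most the sum of its entries, which is $\Psi\le2n+1$.

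For $\|h\|\le1$, the first three derivatives of $\phi_m$ are at most $O(n^{3/2})\phi_m$ in absolute value. For small $\tau$, the resolvent thus has norm at most $4n+2$ on the whole segment between $x-\tau h$ and $x+\tau h$. On this segment the first three derivatives of $\Psi$ are bounded by a polynomial $\Gamma(n)$ that does not depend on $\tau$.

Add to the quadratic form $\Psi''$ the squares of the listed linear forms, each multiplied by $\tau^{-6}$. By Step 3, the resulting form has a nonpositive least eigenvalue on $\mathcal H$. An approximate least eigenvector gives, in polynomial time, a dyadic rational $h\in\mathcal H$ such that $1/2\le\|h\|\le1$, $\Psi''\le\tau$, and each listed form is at most $\tau^2$ in absolute value. The dimension count has enough room for the thresholds defining large rows and dangerous pairs to be tested approximately.

Move to $x+\tau h$ or $x-\tau h$ with equal probability. Both points are nonnegative and have the correct block sums. In either case $\|x\|^2$ grows by at least $\tau^2/8$, so there are at most $8n/\tau^2$ steps. Each step raises $\Psi$ by $O(\Gamma\tau^3)$. For small $\tau$ the total is at most $1$, which proves (5).

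By concavity, each step raises $\ln\phi_m$ by at most $\tau^3$ if $m$ is dangerous. Otherwise it raises $\ln\phi_m$ by at most $1/2$. Hence $\delta r_k^2\phi_m\le e$ throughout the active period of $m$, including its endpoint. Equivalently,
$$\Lambda_x(\alpha_m)\le\Lambda_{x^m}(\alpha_m)+(1+\eta)(H_m+1).\tag{8}$$
Likewise, while a row is large, its protected quantity ($\Lambda_x(a_i)$ or $a_i\cdot x$) rises by at most $1$ in total.

**Step 5: the error in a row.** If $T_i>0$, then (3) and (8) show that when row $i$ first has positive stage,
$$a_i\cdot x\le\Lambda_{x^0}(a_i)+1+(1+\eta)(H_{i0}+1).$$
Here $H_{i0}\le T_i+\min\{T_i,\ln(1+\|a_i\|^2)\}+O(1)$. If $T_i=0$, the row is large throughout stage $0$, because $r_0\ge1/\delta$. In that case $a_i\cdot x\le a_i\cdot x^0+1$ at the same moment.

In stage $k\ge1$ we have $\|\alpha_{ik}\|^2\le\kappa_k^2r_{k-1}$. By (3) and (8), the options in the support of $\alpha_{ik}$ raise $a_i\cdot x$ during this stage by at most
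$$\frac{(1+\eta)(H_{ik}+1)}{\kappa_k}+\frac{\kappa_kr_{k-1}}2.$$
Since $H_{ik}\le T_i+2k+O(1)$ and $\sum_{k\ge1}(1+\eta)/\kappa_k\le\eta$, these bounds sum to at most $\eta T_i+O(1)$.

All other movement comes from options that the row has stopped tracking. When its stage first reaches or passes $k\in[1,\bar k]$, it stops tracking the live options with $r_k/J<a_{ij}^2\le r_{k-1}/J$. Their squared coefficients sum to at most $r_{k-1}$, so their absolute coefficients sum to at most $2\sqrt{Jr_k}$. This bounds their entire later contribution. The options still tracked on reaching stage $\bar k+1$ contribute at most $\sqrt{nr_{\bar k}}\le1$. The total is $O(1)$.

**Step 6: the lottery.** At the end of the walk, call an option tiny if $x_j\le\tau$. Tiny options have total mass at most $n\tau<1$. Pick at most one of them, taking $j$ with probability $x_j$. Each block not served in this way picks one of its other options with probability proportional to $x$. The resulting selection has mean $x$, and always $\|y-x\|_1\le J+4$. So each row changes by $O(1)$. All steps were symmetric, so the overall mean is $x^0$.

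To obtain an explicit list deterministically, maintain a distribution over states of the walk. In each round, replace every unfinished state by its successors. Then use Carathéodory's theorem to keep at most $n+1$ states with the same mean $x^0$. Their weights form a basic solution of a linear system of polynomial bit length. ∎

### A.2 Proof of Theorem 3

For an option $j$ in block $G$, put
$$t_{ij}=\frac{e^{a_{ij}}-1}{\sum_{l\in G}x_le^{a_{il}}},\qquad q_{ij}=a_{ij}^2.$$
Up to a constant on each block, $t_i$ is the gradient of $\Lambda_x(a_i)$ in $x$. By concavity, every nonnegative $x'$ with the same block sums satisfies
$$\Lambda_{x'}(a_i)\le\Lambda_x(a_i)+t_i\cdot(x'-x).\tag{9}$$
There is $A=A(\varepsilon)$ such that $|w_j|\le A|a_{ij}|$ for each $w\in\{a_i,t_i,q_i\}$.

Make $K$ copies of each block, each with the original distribution. For each $i$ and each such $w$, form a row with parameter $T_i$ and coefficient $w_j/\sqrt K$ on every copy of $j$. For large $K=K(\varepsilon)$, these rows satisfy (1) and have entries in $[-1,1]$.

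Apply Lemma 7 with $\eta=1$, and let $x'$ be the average of the selections in the $K$ copies. Its mean is $x$. Using (3) and the bound $e^t-1\le t+t^2$ for $|t|\le1$, we get
$$\sqrt K\,w\cdot(x'-x)\le A^2V_i+5T_i+O(1).$$
For large $K$, it follows that $w\cdot(x'-x)\le\frac\varepsilon4(V_i+T_i+1)$. Taking $w=t_i$ in (9), and then $w=q_i$, gives
$$\Lambda_{x'}(a_i)\le\Lambda_x(a_i)+\tfrac\varepsilon4(V_i+T_i+1),\qquad\sum_{j:x'_j>0}a_{ij}^2\le K\,q_i\cdot x'\le2K(V_i+T_i+1).$$

Now apply Lemma 7 with $\eta=\varepsilon/8$ to the original rows on the support of $x'$. Since
$$2\ln\big(1+2K(V_i+T_i+1)\big)\le\tfrac\varepsilon4(V_i+T_i)+O_\varepsilon(1),$$
the first assertion follows. If $T_i=0$, each application of the lemma raises $a_i\cdot x$ by $O_\varepsilon(1)$, which gives the second. Composing the two lotteries completes the proof. ∎

### A.3 Proofs of Theorem 4 and Corollary 6

**Lemma 8.** *For $\varepsilon\in(0,1)$ and $A\ge1$ there is $c>0$ with the following property. Let $d_i\in\mathbb R^\Omega$, $g_i>0$ and $\kappa_i,E_i\ge0$ satisfy*
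$$\kappa_i\|d_i\|_\infty\le A,\qquad\Lambda_x(\kappa_id_i)\le\kappa_i(d_i\cdot x+g_i)-E_i,\qquad\kappa_ig_i+\kappa_i^2\sum_jx_jd_{ij}^2\le AE_i.$$
*Suppose $\sum_i(d_{ij}/g_i)^2e^{-(1-\varepsilon)E_i}\le c$ for all $j$. Then one can find in polynomial time a lottery with mean $x$ whose outcomes satisfy $d_i\cdot y\le d_i\cdot x+g_i$ for all $i$.*

*Proof.* We use Theorem 3 with $\varepsilon'=\varepsilon/(8A)$. Let $C$ be its constant and $E_*=4C/\varepsilon$.

If $E_i\ge E_*$, take $a_i=\kappa_id_i$ and $T_i=(1-\varepsilon/2)E_i$. Otherwise take $a_i=Cd_i/g_i$ and $T_i=0$. In both cases
$$a_{ij}^2e^{-T_i}\le C'(d_{ij}/g_i)^2e^{-(1-\varepsilon)E_i},\qquad C'=\max\Big\{\sup_{t\ge0}A^2t^2e^{-\varepsilon t/2},\ C^2e^{E_*}\Big\}.$$
So $c=1/C'$ ensures (1). It also bounds the entries of rows of the second kind by $1$.

Rows of the second kind are satisfied by the last assertion of Theorem 3. For a row of the first kind, $\kappa_i>0$ and
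$$\kappa_i(d_i\cdot y-d_i\cdot x-g_i)\le-E_i+(1+\varepsilon')T_i+\varepsilon'AE_i+C\le-\varepsilon E_i/4+C\le0.\qquad∎$$

**Proof of Theorem 4.** Fix the integer part of each cell. In each equality constraint, the fractional parts sum to an integer. Pack them into buckets of mass $1$, splitting a cell between two buckets when necessary, as in comb sampling (Tsai et al. 2010). Take the buckets as blocks and the pieces as options. Every selection then gives an integral allocation that satisfies all the equalities.

Consider a quota on $S$ with bound $N$ and load $\mu$. Let $\lambda$ attain the maximum defining $E_Q$. It has the sign of $N-\mu$. Take $\kappa=|\lambda|$, and let $d$ be $\operatorname{sign}(\lambda)$ times the indicator of the options coming from $S$. The quota is then exactly $d\cdot y\le d\cdot x+g_Q$. By definition,
$$\kappa g_Q=E_Q+\mu(e^\lambda-1-\lambda).\tag{10}$$

The options from $S$ have total mass at most $\mu$. So (3) and (10) give
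$$\Lambda_x(\kappa d)\le\kappa\,d\cdot x+\mu(e^\lambda-1-\lambda)=\kappa(d\cdot x+g_Q)-E_Q.$$
The function maximized in $E_Q$ vanishes at $0$ and has second derivative at most $-e^{-1/\varepsilon}\mu$. Hence $E_Q\ge e^{-1/\varepsilon}\mu\kappa^2/2$. With (10), this gives $\kappa g_Q+\kappa^2\mu=O_\varepsilon(E_Q)$. Lemma 8 now applies, and (2) is its hypothesis. ∎

**Proof of Corollary 6.** Give each column a block with two options, $+$ and $-$, each of mass $1/2$. Let $\beta=\varepsilon/4$, $\sigma_i=\|A_i\|$ and $\kappa_i=t_i/\sigma_i^2$. The entries with $\kappa_i|A_{ij}|>1/\beta$ have total absolute value at most $\beta\kappa_i\sigma_i^2=\beta t_i$. Set them to zero, and let $d_i$ take the values $\pm A_{ij}$ on the two options of each remaining column.

Put $g_i=(1-\beta)t_i$ and $E_i=(1-2\beta)t_i^2/(2\sigma_i^2)$. Since $\ln\cosh t\le t^2/2$, we have $\Lambda_x(\pm\kappa_id_i)\le\kappa_ig_i-E_i$. Also $\kappa_ig_i+\kappa_i^2\sigma_i^2\le8E_i$ and $(1-\beta)(1-2\beta)\ge1-\varepsilon$. Apply Lemma 8 to the rows $\pm d_i$, with $\beta$ in place of $\varepsilon$. ∎

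### A.4 Proof of Theorem 1

We first construct the local gadget. Fix $\beta\in(0,1/20]$, an integer $D\ge2/(\beta^2\varepsilon)$, and a number $R$ of labels. Let $\rho\in[\varepsilon/2,\,1-1/(2B)]$, so that $g\ge1/2$.

There are $BD$ *slots*. A *test* assigns to each label $a$ a set $F_a$ of $B$ slots. For a nonnegative integer array $z(s,a)$ with total $|z|$, the *load* on the test is $\sum_a\sum_{s\in F_a}z(s,a)$. A label is *popular* if $\sum_sz(s,a)>\beta^2\rho BD$. Call $z$ *scattered* if

- $\rho BD\le|z|\le BD$,
- every entry is at most $3Dg$, and
- the popular labels carry mass at most $\beta^2|z|$.

**Lemma 9.** *There is a family of at most $C_1Be^{(1+O(\beta))E}$ tests such that every scattered array has load greater than $B$ on one of them. Here $C_1$ depends only on $\beta,\varepsilon,D,R$, and the constant in $O(\beta)$ is absolute.*

*Proof.* Draw a test as follows. Partition the slots uniformly at random into $B$ groups of size $D$. Then, independently for each label $a$ and group $G$, put one uniformly random slot of $G$ into $F_a$.

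Fix a scattered $z$. Let $\sigma_{aG}$ be the fraction of slots $s\in G$ with $z(s,a)>0$. Call $(a,G)$ *thin* if $\sigma_{aG}\le\beta\rho$. For an unpopular label and the group containing a given slot, $\mathbb E\sigma_{aG}\le1/D+\beta^2\rho\le2\beta^2\rho$. By Markov's inequality, the expected mass outside thin pairs is at most $(\beta^2+2\beta)|z|$. With probability at least $1/2$, this mass is at most $6\beta|z|$. Condition on such a partition.

The load $X$ is now a sum of independent terms in $[0,3Dg]$, with mean $|z|/D\ge\rho B$. The thin pairs contribute $\mu\ge(1-6\beta)\rho B$ to the mean. Since $z$ is integral, $\sum_{\text{thin}}\sigma_{aG}\le\mu$. Put
$$\theta=\frac{(1+\beta)g}{\mu},\qquad\gamma=\frac{1+\beta}{1-6\beta},\qquad\theta_0=\frac{1-\rho}\rho.$$
Then $\theta\le\gamma\theta_0$ and $1+\theta\le2/\rho$.

Define a second product measure $\mathbb Q$. In each thin pair, multiply the probability of every slot with $z(s,a)>0$ by $1+\theta$. Multiply the other probabilities by $1-t$, where $\sigma=\sigma_{aG}$ and $t=\sigma\theta/(1-\sigma)\le2\sigma\theta$. Then $\mathbb E_{\mathbb Q}X\ge B+\beta g$.

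We claim that $\mathbb Q(X>B)\ge c_1:=\beta^2/(\beta^2+9D^2)$. Let $v=\operatorname{Var}_{\mathbb Q}X$. If $v\le(3Dg)^2$, the claim is Cantelli's inequality. Otherwise $Y=X-\mathbb E_{\mathbb Q}X$ has fourth moment at most $3v^2+(3Dg)^2v\le4v^2$. Hölder's inequality gives $\mathbb E_{\mathbb Q}|Y|\ge\sqrt v/2$, and Cauchy–Schwarz gives $\mathbb Q(Y>0)\ge1/16\ge c_1$.

Let $Z=\ln(d\mathbb Q/d\mathbb P)$ and $f(\theta)=(1+\theta)\ln(1+\theta)-\theta$. Note that $f(\theta)\ge\theta^2/(2(1+\theta))$. A thin pair contributes to $\mathbb E_{\mathbb Q}Z$ the amount
$$\sigma(1+\theta)\ln(1+\theta)+(1-\sigma)(1-t)\ln(1-t)\le\sigma\big(f(\theta)+\theta t\big)\le(1+8\beta)\sigma f(\theta).$$
Its contribution to $\operatorname{Var}_{\mathbb Q}Z$ is at most $\sigma(1+\theta)(\theta+2t)^2=O_\varepsilon(\sigma f(\theta))$.

The function $f(\theta)/\theta$ increases and $f(\theta)/\theta^2$ decreases. Therefore
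$$\mu f(\theta)=(1+\beta)g\,\frac{f(\theta)}{\theta}\le(1+\beta)\gamma\,g\,\frac{f(\theta_0)}{\theta_0}=(1+\beta)\gamma E.$$
So under $\mathbb Q$, the variable $Z$ has mean at most $(1+O(\beta))E$ and variance $O_\varepsilon(E)$. By Chebyshev's inequality, there is a constant $C_2$ such that $Z\le(1+O(\beta))E+C_2$ outside an event of $\mathbb Q$-probability $c_1/2$. Changing measure and removing the conditioning gives
$$\mathbb P(X>B)\ge p:=\tfrac14c_1\,e^{-(1+O(\beta))E-C_2}.$$

There are at most $2^{BD(R+1)}$ scattered arrays. By the union bound, $\lceil BD(R+1)/p\rceil$ independent tests work for all of them with positive probability. ∎

**The source problem.** We use the following form of Label Cover (Feige 1998; Raz 1998). It is the $k$-fold repetition of the clause–variable game for 3SAT formulas in which each clause has three distinct variables and each variable occurs five times. It has a simple bipartite graph $(\mathcal U,\mathcal W,\mathcal E)$ with left degree $3^k$ and right degree $D=5^k$. There are $7^k$ left labels, $R=2^k$ right labels, and a projection $\pi_{uw}$ on each edge. For an absolute $c_0>0$ and every fixed $k$, it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a fraction $\zeta=2^{-c_0k}$ of the edges.

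Each left vertex has a distribution on labels all of whose projections are uniform. To obtain it, choose independently for each clause a uniform assignment that makes an odd number of its literals true.

**Parameters.** Given the value $\rho$ in the theorem, take $\beta$ small in terms of $\varepsilon$ and define $\rho'$ by
$$1-\rho'=\max\{(1+2\beta)(1-\rho),\ 1/(2B)\}.$$
Then $\rho'\ge\varepsilon/2$. From $|I'(t)|=(1-t)/t$ and the bounds on $I$ in Section 3.1,
$$BI(\rho')\le(1+O(\beta/\varepsilon))E+1.$$
Choose $k$ so that $D\ge2/(\beta^2\varepsilon)$ and $\zeta\le\beta^5\varepsilon^2/4$. It depends only on $\varepsilon$. Lemma 9, applied to $\rho'$, gives a fixed family of $O_\varepsilon(Be^{(1+\varepsilon)E})$ tests.

**The game.** There is one category of $B|\mathcal U|$ passengers and a default team of effectiveness $0$. For each $u\in\mathcal U$, index $l\in[B]$ and left label $\alpha$, there is a team $(u,l,\alpha)$ of effectiveness $1/2$. Detection pays $1$ and failure pays $0$. The slots at $w\in\mathcal W$ are the pairs $(u,l)$ with $u$ adjacent to $w$. There are three kinds of resources.

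1. For each $u$, a resource of capacity $B$ is used by all teams $(u,\cdot,\cdot)$.
2. Order the neighbors of each $w$ cyclically, and let $u^+$ follow $u$. For each slot $(u,l)$ at $w$, a resource of capacity $B+1$ is used by all teams $(u,l,\cdot)$ and $(u^+,\cdot,\cdot)$.
3. For each $w$ and each test, a resource of capacity $B$ is used by the teams $(u,l,\alpha)$ such that $u$ is adjacent to $w$ and $(u,l)\in F_{\pi_{uw}(\alpha)}$.

Each team uses $O_\varepsilon(Be^{(1+\varepsilon)E})$ resources, as required.

Give each pair $(u,l)$ one passenger, divided according to the label distribution above. This meets every capacity exactly, so the marginal LP has value $1/2$. A labeling that satisfies all edges gives, in the same way, a pure strategy of value $1/2$.

**Soundness.** Suppose every labeling satisfies at most a fraction $\zeta$ of the edges. Consider a pure strategy that sends a fraction $\nu$ of the passengers to non-default teams. For a slot $s=(u,l)$ at $w$, let $z_w(s,a)$ count the passengers sent to teams $(u,l,\alpha)$ with $\pi_{uw}(\alpha)=a$. The first kind of resource gives $|z_w|\le BD$. The average of $|z_w|/(BD)$ over $w$ is $\nu$.

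Suppose $|z_w|\ge\rho'BD$. Every neighbor of $w$ carries at least $|z_w|-(D-1)B$ passengers. The second kind of resource therefore bounds each entry of $z_w$ by
$$1+BD-|z_w|\le3D(1-\rho')B.$$
No test is overloaded, so $z_w$ is not scattered. Its popular labels must then carry mass more than $\beta^2\rho'BD$.

Let $\Pi$ be the total mass on popular labels, summed over all $w$. Each $w$ has at most $1/(\beta^2\rho')$ popular labels. Let it choose one uniformly, if it has any. Independently, let each $u$ choose each label $\alpha$ with probability at least $1/B$ times the number of passengers sent to teams $(u,\cdot,\alpha)$. This satisfies at least $\beta^2\rho'\Pi/B$ edges in expectation. Hence $\Pi\le\zeta BD|\mathcal W|/(\beta^2\rho')$.

The fraction of vertices $w$ with $|z_w|\ge\rho'BD$ is thus at most $\zeta/(\beta^4\rho'^2)\le\beta$. It follows that
$$1-\nu\ge(1-\beta)(1-\rho')>1-\rho.$$
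With one category the utility is linear, so every mixed strategy has value below $\rho/2$. ∎

### A.5 Proofs of Theorems 2 and 5

**Proof of Theorem 2.** First suppose $B\le8(1+g^2)$. For large $C$, the construction of Theorem 1 applies. Take an instance arising from an unsatisfiable formula. Multiply its optimal marginal strategy by $\rho$ and send the remaining passengers to the default team. The result is $\rho$-light and has utility $\rho/2$, which exceeds the value of the game. So it is not implementable.

Now suppose $B>8(1+g^2)$. Put $B_0=\lceil4(1+g^2)\rceil$ and $\rho_0=1-g/B_0$. Then $B_0+1<B$, $\rho_0\ge1/2$ and $B_0I(\rho_0)\le1$. The preceding construction, with parameters $B_0,\rho_0$ and $\varepsilon=1/2$, has team size $O(1+g^2)$. It gives a non-implementable marginal strategy with slack at least $g$ on every resource.

For each resource, raise its capacity $N$ to $B$ and add a category of $B-N$ passengers. Assign this category entirely to a new team that uses only that resource. Slacks are unchanged, so the new marginal strategy is $\rho$-light. A lottery never uses a cell whose marginal is zero. Any implementation would therefore keep the new passengers fixed and implement the old marginal strategy, which is impossible. ∎

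**Proof of Theorem 5.** (a) For a $\rho$-light strategy, every quota has $g_Q\ge g$. Taking $\kappa=\ln(1/\rho)\le1/\varepsilon$ shows that $E_Q\ge N_QI(\rho)\ge E$. Each cell lies in at most $\Delta$ quotas, so Theorem 4 applies.

For the approximation, let $x^*$ solve the marginal LP and let $x^{\mathrm d}$ send everyone to the default team. The strategy $\rho x^*+(1-\rho)x^{\mathrm d}$ is $\rho$-light. By concavity, its utility is at least $\rho U(x^*)+(1-\rho)U(x^{\mathrm d})\ge\rho U(x^*)$.

(b) Put $\ell=\ln(\Delta/B)$, fix $\xi\in(0,1)$, and take $1-\rho=(1\pm\xi)\sqrt{2\ell/B}$. Then $\rho\to1$, $g^2=\Theta(B\ell)$ and $E=((1\pm\xi)^2+o(1))\ell$. Choose $\varepsilon$ small in terms of $\xi$. With the plus sign, the hypothesis of (a) eventually holds. With the minus sign, the hypotheses of Theorems 1 and 2 eventually hold. Since $\xi$ was arbitrary, both assertions follow. ∎
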